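# Logarithmic or Arbitrary: Equilibrium Selection by Analytic Regularizers in Pure Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how the outcome reached by tracing regularized equilibria of an asymmetric pure coordination game depends on the menu of available actions. Under logarithmic regularization, it is known to follow a ranking of the outcomes by a payoff index. We prove that the logarithm is the only regularizer whose selections always follow a ranking, among those that are symmetric, steep and real analytic with positive definite Hessian. At every menu size where the regularizer is not logarithmic, selection can be arbitrary once there are enough players. In particular, every choice function on a finite set of actions is generated by the limiting logit equilibria of an open set of many-player pure coordination games, and the same holds for probit. With two players, pairwise selection can already cycle unless the two-action regularizer is logarithmic. For logit, the logarithmic index nevertheless remains correct to first order near indifference, for any number of players and actions.

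## 1. Introduction

A standard way to select an equilibrium is to start from a simple auxiliary game and follow its equilibria to the game of interest (Harsanyi, 1975; Harsanyi and Selten, 1988). Quantal response methods do this by reducing the noise in players' choices (McKelvey and Palfrey, 1995; Turocy, 2005). Pure coordination games are a basic test of such methods. Their outcomes are separate agreements, each described by a payoff vector, so one may hope that a method simply picks the best available agreement according to some criterion.

For the logarithmic game of Harsanyi (1973), this hope is justified. Zhang and Hofbauer (2016) showed that in 2×2 coordination games it selects the larger sum of square-root payoffs. Dong and Zhang (2026) found a payoff index that determines selection, barring ties, in pure coordination games of any size. They left open whether logit and other responses have a comparable rule. They also asked whether the square-root rule is a first-order approximation with more than two actions, and when a local approximation determines the global branch.

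This paper addresses these questions for symmetric, steep, real-analytic regularizers with positive definite Hessian, a class that includes logit and probit. Theorem 1 describes all patterns of selection across menus that occur on an open set of games, when the number of players is unrestricted. Selections must follow one ranking at the menu sizes where the regularizer is logarithmic, and there is no other restriction. Thus logit and probit can generate every choice function. Theorem 2 shows that the logarithmic index is still correct to first order near indifference, for every regularizer with two actions and for a class containing logit with any number of actions. Theorem 3 shows that two players suffice for cycles whenever the two-action regularizer is not logarithmic.

Zhang (2016) showed that adding a strictly dominated strategy can change the limiting quantal response equilibrium. Such a strategy takes the game outside the pure coordination class, whereas all our games stay inside it. The closest analogues of Theorem 1 are in social choice. McGarvey (1953) and Kalai (2004) realize arbitrary pairwise comparisons. Saari (1989) shows that almost all positional voting rules allow arbitrary outcomes on different menus, with the Borda count as the leading exception; see also Green and Hojman (2015). From this literature we borrow the idea of perturbing a completely tied profile and proving that a linear map is onto. Two further steps are needed here. The perturbation must be shown to control an entire equilibrium component, and surjectivity must be proved for every non-logarithmic regularizer rather than for a generic one.

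Section 2 defines the regularized games and the selected outcome. Section 3 proves the classification, the first-order rule and the two-player result. Section 4 discusses their scope.

## 2. Model

There are $n\ge2$ players and $m\ge2$ actions. A game is a matrix $a=(a_{ij})$ of positive numbers. Player $i$ earns $a_{ij}$ when everybody plays $j$, and nothing when the players disagree. A *menu* is a set $S$ of $s\ge2$ actions to which all players are restricted.

When one menu is under discussion, we label its actions $1,\dots,s$ and write $a_i\in\mathbb R^s$ for player $i$'s payoff row. Let $\mathbf 1=(1,\dots,1)$, let $V=\{z\in\mathbb R^s:\sum_jz_j=0\}$, and let $\Pi$ be the orthogonal projection onto $V$. Products, quotients and logarithms of vectors are taken coordinatewise, and $\|\cdot\|$ is the maximum norm.

A *regularizer* is a family $R=(R_s)_{s\ge2}$, common to all players, where $R_s$ is a function on the interior of the simplex $\Delta_s$. Throughout, $R$ is *admissible*, meaning that each $R_s$ is

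- symmetric under permutations of the actions;
- real analytic, with Hessian positive definite on $V$;
- steep: its gradient $\nabla R_s\in V$ tends to infinity in norm at the boundary.

Let $P_j(x)=\prod_ix_{ij}$. For $\lambda\ge0$, player $i$ chooses an interior mixed strategy $x_i$ to maximize

$$\lambda\sum_{j=1}^sa_{ij}P_j(x)-R_s(x_i).\tag{1}$$

We call the size $s$ *logarithmic* if $R_s(x)=-\gamma\sum_j\log x_j$ up to an additive constant, for some $\gamma>0$.

Logit response corresponds to $R_s(x)=\sum_jx_j\log x_j$. Probit response, with independent standard normal payoff shocks, also has an admissible regularizer. By Hofbauer and Sandholm (2002, Theorem 2.1), it is generated by the Legendre transform of the expected maximal payoff, and this transform is steep with positive definite Hessian. Gaussian shocks make it symmetric and analytic. For logit and probit no size is logarithmic, because the probability of an inferior action decays at least exponentially in its payoff deficit, rather than like its reciprocal.

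Best responses in (1) are unique and continuous. Let $E$ be the set of pairs $(\lambda,x)$ such that $x$ is an equilibrium at $\lambda$. The only equilibrium at $\lambda=0$ is the uniform profile. Following Dong and Zhang (2026), let $C_0$ be its connected component in $E$, and let $L(C_0)$ be the set of limits of profiles in $C_0$ along sequences with $\lambda\to\infty$.

By the theorem of Browder (1960), for every $\bar\lambda$ some connected subset of $E$ meets both $\lambda=0$ and $\lambda=\bar\lambda$. Hence $L(C_0)$ is nonempty. At an equilibrium, the material gain from deviating to an interior strategy $y$ is at most $(R_s(y)-\min R_s)/\lambda$. Hence $L(C_0)$ consists of Nash equilibria.

We say that $k$ is *selected from* $S$ if $L(C_0)=\{(e_k,\dots,e_k)\}$. A *choice function* $\varphi$ assigns an action $\varphi(S)\in S$ to each menu. A game *realizes* $\varphi$ if $\varphi(S)$ is selected from every menu $S$.

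We use the following known result (Dong and Zhang, 2026, Theorem 1). If $|S|$ is logarithmic and $k$ is the unique minimizer in $S$ of

$$M_j=\max_{t>0}\frac{t}{\prod_i(1+a_{ij}t)},\tag{2}$$

then $k$ is selected from $S$.

Finally, we fix a normalization. By symmetry, at the uniform strategy the gradient of $R_s$ vanishes and its Hessian is a multiple of the identity on $V$. Multiplying $R_s$ by a positive constant only rescales $\lambda$. We may therefore assume that

$$K(\zeta)=R_s\!\left(\frac{\mathbf 1+\zeta}{s}\right)+\sum_j\log(1+\zeta_j),\qquad\zeta\in V,\quad \zeta_j>-1,$$

has zero gradient and zero Hessian at $0$. Then $s$ is logarithmic exactly when $K$ is constant.

## 3. Results

Our main result says that the ranking induced by (2) is the only source of consistency across menus.

**Theorem 1.** Let $R$ be admissible and let $\varphi$ be a choice function on $m$ actions. The following are equivalent.

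(a) There is a strict ranking of the actions such that $\varphi(S)$ is the highest-ranked element of $S$ whenever $|S|$ is logarithmic.

(b) For some $n$, all games in a nonempty open set of $n$-player games realize $\varphi$.

(c) For every $\varepsilon>0$ and all sufficiently large $n$, all games in a nonempty open set of $n$-player games with payoffs in $(1-\varepsilon,1+\varepsilon)$ realize $\varphi$.

**Proof outline:** Lemma 1 rewrites the equilibrium conditions using a single map $G$ determined by the regularizer. Lemmas 2 and 3 show that, near a many-player game in which all actions are tied by symmetry, the limit of $C_0$ is decided by scores that are linear in the payoff perturbation. Lemma 4 shows that, at a non-logarithmic size, $G$ contains an interaction among all actions of the menu at once. This allows us to adjust the scores on one menu without affecting any menu that does not contain it. We then treat the menus in order of size.

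Fix a size $s$. For $w\in\mathbb R^s_{\ge0}$, let $X(w)$ maximize $\sum_jw_j\log x_j-R_s(x)$, and put $G=\log X$. Steepness and strict convexity give a unique interior maximizer. Writing $x=(\mathbf 1+\zeta)/s$, it is characterized by either of the equivalent equations

$$\Pi\frac wx=\nabla R_s(x),\qquad\Pi\frac{\mathbf 1+w}{\mathbf 1+\zeta}=\nabla K(\zeta).\tag{3}$$

By the implicit function theorem, $X$ and $G$ are analytic on a neighborhood of the closed orthant. Both commute with permutations of the actions. We write $G'$ for the Jacobian of $G$.

**Lemma 1.**

(i) For $\omega\ge0$, $G'(\omega\mathbf 1)=\Pi/(1+\omega)$. If $s$ is logarithmic, $X(w)$ is proportional to $\mathbf 1+w$.

(ii) As $\|w\|\to\infty$, $X(w)-w/\sum_jw_j\to0$.

(iii) Let $j\ne k$. On the cone $\{w\ge0:w_l\le\frac23w_k\text{ for all }l\ne k\}$, we have $G_k-G_j\ge\kappa\min(1,w_k)$ for some $\kappa>0$, and $\liminf_{w_k\to\infty}(G_k-G_j)\ge\log\frac32$.

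(iv) If $(\lambda,x)\in E$, $\lambda>0$ and $U_j=\lambda P_j(x)$, then $x_i=X(a_iU)$ for every $i$, and

$$\log\frac{U_k}{U_j}=\Sigma_{kj}(a,U):=\sum_i(G_k-G_j)(a_iU)\quad\text{for all }k,j.\tag{4}$$

**Proof:** For (i), linearize the second equation in (3) at $w=\omega\mathbf 1$, $\zeta=0$. This gives $\Pi\,dw=(1+\omega)\,d\zeta$, and $dG=d\zeta$ there. The logarithmic case is (3) with $\nabla K=0$.

For (ii), suppose that $w/\sum_jw_j\to\pi$ and $X(w)\to x$ along a sequence with $\|w\|\to\infty$. Divide the objective by $\sum_jw_j$. Since $R_s$ is bounded below, $\sum_{\pi_j>0}\pi_j\log x_j\ge\sum_j\pi_j\log y_j$ for every interior $y$. Gibbs' inequality gives $x=\pi$.

For (iii), note first that $w_k>w_j$ implies $X_k>X_j$. If $X_k<X_j$, exchanging these coordinates would increase the objective. If $X_k=X_j$, symmetry and (3) would give $w_k=w_j$. Thus $G_k-G_j$ is positive on the cone except at $0$. Near $0$ it equals $w_k-w_j+O(w_k^2)$ by (i), and the bound at infinity follows from (ii). Compactness gives $\kappa$.

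For (iv), the first-order condition for (1) is $\Pi(a_iU/x_i)=\nabla R_s(x_i)$. Compare this with (3) and use $U_k/U_j=\prod_ix_{ik}/x_{ij}$. □

Call a strictly positive vector $U$ satisfying (4) a *solution* for $a$. The variables $U_j$ are those of Dong and Zhang (2026). In their logarithmic case, (4) separates into scalar equations.

We next describe selection near a tie. Call a game $a^0$ on $s$ actions *balanced* if its multiset of rows is invariant under permutations of the actions, and $a^0_{ij}<\frac43a^0_{il}$ for all $i,j,l$. Then $\Sigma_{kj}(a^0,U)$ changes sign when $U_k$ and $U_j$ are exchanged. Writing $\tilde U$ for the vector obtained by this exchange, we have

$$\log\frac{U_k}{U_j}-\Sigma_{kj}(a^0,U)=(U_k-U_j)\,Q_{kj}(U),\qquad Q_{kj}(U)=\ell(U_k,U_j)-N_{kj}(U),\tag{5}$$

where

$$\ell(u,v)=\int_0^1\frac{d\theta}{\theta u+(1-\theta)v},\qquad N_{kj}(U)=\frac12\int_0^1\big((\partial_k-\partial_j)\Sigma_{kj}\big)\big(a^0,\theta U+(1-\theta)\tilde U\big)\,d\theta.$$

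The derivatives are taken in $U$. The function $N_{kj}$ is smooth on the closed orthant, and $\ell(U_k,U_j)\ge1/\|U\|$. Hence $Q_{kj}(U)\to+\infty$ as $U\to0$.

Call a balanced game *tame*, with constants $0<\tau<B$, if the following hold for all $k\ne j$.

- **(C1)** Every solution for $a^0$ with $U_k=U_j=\|U\|\le B$ and $Q_{kj}(U)=0$ equals $\tau\mathbf 1$.
- **(C2)** $Q_{kj}(U)<0$ whenever $U_k=\|U\|=B$ and $U_j\ge B/2$.
- **(C3)** For all $a$ in a neighborhood of $a^0$, $\Sigma_{kj}(a,U)>\log2$ whenever $U_k\ge B$ and $U_l\le U_k/2$ for all $l\ne k$.

For a tame game and a perturbation matrix $b$ with rows $b_i$, define the *score vector*

$$D(b)=\Pi\sum_iG'(\tau a_i^0)\,b_i\in V.\tag{6}$$

**Lemma 2.** Let $a^0$ be tame, and suppose that $D_k(b)>D_j(b)$ for all $j\ne k$. There is $\eta>0$ such that $k$ is selected in $a=a^0+\delta b'$ whenever $0<\delta<\eta$ and $\|b'-b\|<\eta$.

**Proof:** Define

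$$\Lambda(U)=\min_{j\ne k}\big[(U_k-U_j)+Q_{kj}(U)\big],\qquad\Omega=\{U:U_j<U_k/2\text{ for all }j\ne k\}.$$

Note that $\Lambda(U)\to+\infty$ as $U\to0$.

We first consider a solution $U$ for $a^0$ with $\|U\|\le B$ and $\Lambda(U)\ge0$. For each $j\ne k$, the numbers $U_k-U_j$ and $Q_{kj}(U)$ have product zero and nonnegative sum. Both are therefore nonnegative, and $U_k=\|U\|$. By (C1) and (C2),

$$\Lambda(U)=0\ \Rightarrow\ U=\tau\mathbf 1,\qquad\qquad\|U\|=B\ \Rightarrow\ U\in\Omega.\tag{7}$$

We next claim that, for small $\eta$, every solution $U$ for $a$ with $\|U\|\le B$ has two properties:

1. $\Lambda(U)\ne0$.
2. If $\|U\|=B$, then $\Lambda(U)>0$ if and only if $U\in\Omega$.

Otherwise, take $\delta_r\downarrow0$, $b^r\to b$, and solutions $U^r\to U$ for $a^r=a^0+\delta_rb^r$ that all fail in the same way. By (4), the ratios of the coordinates of $U^r$ are bounded. Also $U\ne0$, because neither property can fail near $0$. Hence $U$ is strictly positive and is a solution for $a^0$.

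If $\Lambda(U^r)=0$, then $U=\tau\mathbf 1$ by (7). For every $j\ne k$ and large $r$, (4) and (5) give

$$(U^r_k-U^r_j)\,Q_{kj}(U^r)=\Sigma_{kj}(a^r,U^r)-\Sigma_{kj}(a^0,U^r)=\delta_r\big[\tau\big(D_k(b)-D_j(b)\big)+o(1)\big]>0.$$

Two numbers with positive product cannot sum to zero, so this contradicts $\Lambda(U^r)=0$.

Now let $\|U^r\|=B$. If $\Lambda(U^r)>0$, then $U\in\Omega$ by (7), so $U^r\in\Omega$ for large $r$. If $U^r\in\Omega$, then $U_k-U_j\ge B/2$ and hence $Q_{kj}(U)=0$ for all $j\ne k$. Thus $\Lambda(U)\ge B/2$, and $\Lambda(U^r)>0$ for large $r$. This proves the claim.

Let $Z$ consist of $0$ and all solutions for $a$. Define $\chi:Z\to\{0,1\}$ as follows. Where $\|U\|\le B$, let $\chi=1$ exactly when $U=0$ or $\Lambda(U)>0$. Where $\|U\|\ge B$, let $\chi=1$ exactly when $U\in\Omega$. The first definition is continuous by property 1. The second is continuous because (C3) and (4) exclude solutions on the boundary of $\Omega$. They agree on the overlap by property 2. So $\chi$ is continuous.

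The map $(\lambda,x)\mapsto\lambda P(x)$ sends $C_0$ to a connected subset of $Z$ containing $0$. Hence $\chi=1$ on this subset.

Finally, take a sequence in $C_0$ with $\lambda\to\infty$ and $x\to x^*$. Then $\|U\|\to\infty$, because bounded $U$ keeps each $x_i=X(a_iU)$ away from the boundary and so bounds $\lambda=U_j/P_j(x)$. Thus $U\in\Omega$ eventually. For small $\eta$, the game $a$ satisfies $a_{ij}<\frac43a_{ik}$, so Lemma 1(ii) gives $x^*_{ij}\le\frac23x^*_{ik}$ for all $i$ and all $j\ne k$. At $x^*$, action $k$ therefore has a positive payoff, and any other action earns at most $\frac43(\frac23)^{n-1}<1$ times as much. Since $x^*$ is a Nash equilibrium, $x^*=(e_k,\dots,e_k)$. □

**Lemma 3.** Fix $s$. There is $\beta>0$ such that, for all sufficiently large $n$, every balanced $n$-player game with payoffs in $(0.9,1.1)$ is tame with $B=\beta/n$. The constant $\tau$ is the unique zero of $u\mapsto Q_{kj}(u\mathbf 1)$ in $(0,B]$.

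**Proof:** Choose $\beta>4$ with $0.9\kappa\beta>\log2$, and let $n\ge\beta$. In (C3), every vector $a_iU$ lies in the cone of Lemma 1(iii). Hence $\Sigma_{kj}\ge0.9n\kappa B>\log2$.

By Lemma 1(i), $N_{kj}(0)=\frac12\sum_i(a^0_{ik}+a^0_{ij})\ge0.9n$. The first derivatives of $N_{kj}$ on $[0,1]^s$ are $O(n)$, uniformly over the games considered. Thus $N_{kj}\ge n/2$ on $[0,B]^s$ for large $n$. In (C2) we have $\ell\le2/B<n/2$, so (C2) holds.

Both partial derivatives of $\ell$ on $(0,B]^2$ are at most $-1/(2B^2)=-n^2/(2\beta^2)$. For large $n$, it follows that $Q_{kj}$ is strictly decreasing on $(0,B]^s$ in the direction $\mathbf 1$, and in every direction $e_k-e_l$ with $l\ne k,j$. The first fact and (C2) give a unique zero $\tau\in(0,B)$ on the diagonal. By symmetry it does not depend on $k$ and $j$.

Let $U$ be as in (C1), and suppose that $U_l<U_k=U_j$ for some $l$. Since $U$ is a solution, $Q_{lj}(U)=0$. By symmetry, $Q_{kj}$ then vanishes both at $U$ and at the vector obtained by exchanging $U_k$ and $U_l$. This contradicts strict monotonicity in the direction $e_k-e_l$. Hence all coordinates are equal, and $U=\tau\mathbf 1$. □

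At a logarithmic size, $G_1-G_2=\log(1+w_1)-\log(1+w_2)$ is a sum of functions of one variable. The next lemma shows that otherwise it is not even a sum of functions of $s-1$ variables.

**Lemma 4.** If $s$ is not logarithmic, then $\partial_1\partial_2\cdots\partial_s(G_1-G_2)$ is not identically zero on the positive orthant.

**Proof:** Suppose it is identically zero. By symmetry, the same holds for every difference $G_j-G_l$. Since $K$ is analytic and not constant, the lowest-order term of $K-K(0)$ is a nonzero symmetric homogeneous polynomial $p$ on $V$. Its degree is $d+1$ for some $d\ge2$.

We first reduce the problem to $p$. Substituting $\mathbf 1+w=t^{d-1}(\mathbf 1+tv)$ and $\zeta=tz$ into (3) gives

$$\Pi\frac{v-z}{\mathbf 1+tz}=t^{-d}\nabla K(tz).\tag{8}$$

The right side extends analytically to $t=0$, where it equals $\nabla p(z)$. For every $t$, equation (8) holds at $v=0$, $z=0$, and there the $z$-derivative of the left side minus the right side is minus the identity. So (8) has an analytic solution $z(t,v)\in V$, with $z(t,0)=0$, on a connected neighborhood of $[0,2]\times\{0\}$.

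The function $t^{-1}[\log(1+tz_j)-\log(1+tz_l)]$ is analytic on this neighborhood and equals $z_j-z_l$ at $t=0$. Near $(t,v)=(2,0)$, the vector $w$ is positive and the function equals $t^{-1}(G_j-G_l)(w)$. Its mixed derivative in $v_1,\dots,v_s$ vanishes there, and hence everywhere. Setting $t=0$ and using $\sum_jz_j=0$, we obtain

$$\partial_{v_1}\cdots\partial_{v_s}F^{-1}(\Pi v)=0,\qquad F(z)=z+\nabla p(z),\tag{9}$$

where $F^{-1}$ is the local inverse of $F:V\to V$ at $0$.

We next turn (9) into a polynomial identity. Let $J=\det F'$, and let $A_l$ denote differentiation along the polynomial vector field $\operatorname{adj}(F'(z))\,\Pi e_l$. On functions of $z=F^{-1}(\Pi v)$, the operator $\partial_{v_l}$ acts as $J^{-1}A_l$. By induction, $\partial_{v_r}\cdots\partial_{v_1}z=J^{-(2r-1)}T_r$, where the polynomial maps $T_r$ satisfy

$$T_1=A_1z,\qquad T_{r+1}=J\,A_{r+1}T_r-(2r-1)(A_{r+1}J)\,T_r.$$

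By (9), $T_s$ is the zero polynomial. Therefore, on the complexification $V_{\mathbb C}$,

$$J=0\quad\Rightarrow\quad(A_2J)\cdots(A_sJ)\,A_1z=0.\tag{10}$$

We shall find a point at which (10) fails.

Let $\xi$ maximize $|p|$ on the Euclidean unit sphere of $V$. Then $\nabla p(\xi)=c\xi$ with $c=(d+1)p(\xi)\ne0$, and Euler's identity gives $\nabla^2p(\xi)\xi=cd\,\xi$. By the second-order condition on the sphere, the eigenvalues of $c^{-1}\nabla^2p(\xi)$ on $\xi^\perp$ are at most $1$. Since $d\ge2$, the eigenvalue $cd$ is simple.

On a small real ball around $\xi$, the operator $\nabla^2p(z)$ thus has a simple eigenvalue $\theta(z)\ne0$ with an analytic unit eigenvector $\nu(z)\in V$, where $\nu(\xi)=\xi$. Let $p'''$ denote the third derivative. Because $p'''(\xi)[\xi,\xi,\xi]=(d+1)d(d-1)p(\xi)\ne0$, we may assume that $p'''(z)[\nu,\nu,\nu]\ne0$ throughout the ball.

We claim that all $s$ coordinates of $\nu(z)$ are nonzero at some point of the ball. Let $I$ be the set of coordinates that vanish identically. By analyticity, $I$ is exactly the set of zero coordinates on a nonempty open part of the ball.

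For $I'\subseteq\{1,\dots,s\}$, let $Z_{I'}$ be the set of $z\in V_{\mathbb C}$ at which $\nabla^2p(z)$ has an algebraically simple eigenvalue whose eigenvector vanishes exactly on $I'$. This set is constructible by Chevalley's theorem. The set $Z_I$ contains an open subset of $V$, so it is Zariski dense and therefore contains a nonempty Zariski open set. By symmetry of $p$, so does $Z_{I'}$ whenever $|I'|=|I|$. At a point common to all these sets, $\nabla^2p$ has at least $\binom{s}{|I|}$ distinct eigenvalues. But $\dim V=s-1$ and $|I|<s$. Hence $I$ is empty, as claimed.

Finally, take such a point $z$, and choose $\omega\in\mathbb C$ with $\omega^{d-1}\theta(z)=-1$. Then $F'(\omega z)=\mathrm{Id}-\nabla^2p(z)/\theta(z)$ is real symmetric with kernel spanned by $\nu=\nu(z)$. So $J(\omega z)=0$, and the adjugate is $g\,\nu\nu^{\mathsf T}$ for some $g\ne0$. At $\omega z$ we therefore have $A_l=g\nu_l\partial_\nu$, and Jacobi's formula gives

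$$\partial_\nu J(\omega z)=g\,\omega^{d-2}\,p'''(z)[\nu,\nu,\nu]\ne0.$$

Every factor in (10) is nonzero, a contradiction. □

**Proof of Theorem 1:** Clearly (c) implies (b). Multiplying column $j$ of a game by a positive constant divides $M_j$ by that constant. So every nonempty open set contains a game with distinct indices, and (b) implies (a) by the result of Dong and Zhang.

Assume (a), and let $\varepsilon<0.1$. We first construct a tied game.

Take a non-logarithmic size $s\le m$, and write $H=G_1-G_2$ for that size. By Lemma 4 and analyticity, there is $\alpha\in(1-\varepsilon,1+\varepsilon)^s$ with $\partial_1\cdots\partial_sH(\alpha)\ne0$. For $T\subseteq\{2,\dots,s\}$, put $\alpha^T=\alpha+h\sum_{l\in T}e_l$, and define

$$g_s(u)=\sum_T(-1)^{|T|}(\partial_1H)(u\alpha^T).$$

As $h\to0$, $g_s(1)=(-h)^{s-1}[\partial_1\cdots\partial_sH(\alpha)+o(1)]$. Fix $h>0$ so small that $g_s(1)\ne0$ and all $\alpha^T$ lie in $(1-\varepsilon,1+\varepsilon)^s$. The function $g_s$ is analytic on a neighborhood of $[0,1]$. Hence $g_s(u)\ne0$ for all sufficiently small $u>0$.

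Let $\mathcal A$ be the finite set consisting of $1$ and all coordinates of these vectors $\alpha^T$, over all non-logarithmic sizes up to $m$. Let $a^0$ have one player for each row in $\mathcal A^m$, and give all remaining players the row $(1,\dots,1)$. The restriction of $a^0$ to every menu is balanced.

For large $n$, Lemma 3 shows that all these restrictions are tame. Their constants $\tau_s$ depend only on the menu size and tend to zero as $n\to\infty$. So $g_s(\tau_s)\ne0$ at every non-logarithmic size $s\le m$, for all large $n$. Fix such an $n$.

For $b\in\mathbb R^{n\times m}$, let $D^S(b)$ be the score vector (6) on the menu $S$. It is linear in $b$ and involves only the columns in $S$. If $s=|S|$ is logarithmic, Lemma 1(i) gives

$$D^S(b)=\Pi\left(\sum_i\frac{b_{ij}}{1+\tau_sa^0_{ij}}\right)_{j\in S}.\tag{11}$$

We next show that the scores on a menu $S$ of non-logarithmic size can be adjusted freely. Let $\mathcal B_S$ be the space of matrices $b$ such that $D^{S'}(b)=0$ for every menu $S'$ that has logarithmic size or does not contain $S$. We claim that $D^S(\mathcal B_S)=V$.

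Relabel so that $S=\{1,\dots,s\}$. For the player indexed by $(\alpha^T,1,\dots,1)\in\mathcal A^m$, set $b_{i1}=(-1)^{|T|}$. Set all other entries of $b$ to zero. Then $D^{S'}(b)=0$ in each of the following cases.

- If $1\notin S'$, no payoff in $S'$ is perturbed.
- If $S'$ omits some $l\in\{2,\dots,s\}$, the players whose sets $T$ differ only in $l$ have equal rows on $S'$ and opposite perturbations.
- If $|S'|$ is logarithmic, (11) vanishes, because all perturbed entries of $a^0$ equal $\alpha_1$ and the signs sum to zero.

Thus $b\in\mathcal B_S$, while $D_1^S(b)-D_2^S(b)=g_s(\tau_s)\ne0$.

A permutation of $S$, combined with the induced permutation of $\mathcal A^m$, preserves $a^0$ and $\mathcal B_S$. Hence the subspace $D^S(\mathcal B_S)$ is invariant under permutations of $S$. Subtracting from $D^S(b)$ its image under the exchange of actions 1 and 2 shows that this subspace contains $e_1-e_2$. It therefore contains every $e_j-e_l$, which proves the claim.

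Finally, we choose the perturbation. Start with $b_{ij}=\rho_j$, where the numbers $\rho_j$ represent the ranking in (a). All columns of $a^0$ have the same multiset of entries. By (11), $\varphi(S)$ therefore has the unique highest score on every menu of logarithmic size.

Now treat the other menus in order of nondecreasing size. At $S$, add an element of $\mathcal B_S$ that gives $\varphi(S)$ the unique highest score. This changes no score on a menu of logarithmic size or on a menu treated earlier. At the end, $\varphi(S)$ has the unique highest score on every menu.

Apply Lemma 2 to each of the finitely many menus. For a small $\delta>0$, all games $a^0+\delta b'$ with $b'$ near $b$ realize $\varphi$ and have payoffs in $(1-\varepsilon,1+\varepsilon)$. This proves (c). □

**Corollary 1.** Under logit response, and under probit response, every choice function on finitely many actions is realized on a nonempty open set of games, for all sufficiently large $n$. Moreover, an admissible regularizer is logarithmic at every size if and only if every choice function it realizes on a nonempty open set of games maximizes a strict ranking.

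**Proof:** For logit and probit, condition (a) is vacuous. If all sizes are logarithmic, use the implication from (b) to (a). If some size $s$ is not logarithmic, take $m=s+1$. From the menu that omits $j$, choose $j+1$ modulo $m$, and on all other menus follow a fixed ranking. This choice function satisfies (a). It maximizes no ranking, since a top-ranked action would be chosen from $s\ge2$ menus of size $s$. □

For example, there are games with actions $A,B,C$ in which logit selects $A$ from $\{A,B\}$, $A$ from $\{A,C\}$, and $B$ from $\{B,C\}$, but selects $C$ when all three are available. The outcome that loses every pairwise comparison wins the full game.

Lemma 2 also gives a positive result, for any fixed number of players. Consider games near one in which player $i$ receives the same payoff $\alpha_i>0$ from every agreement. Let $\tau$ be the unique positive root of $\sum_i\alpha_i\tau/(1+\alpha_i\tau)=1$.

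**Theorem 2.** Let $R$ be admissible and $n\ge2$. Suppose either that $s=2$, or that $R_s(x)=\sum_jc(x_j)$ for a smooth function $c$ with $xc''(x)$ positive and nonincreasing on $(0,1)$. If $k$ uniquely maximizes

$$\sum_i\frac{b_{ij}}{1+\alpha_i\tau}\tag{12}$$

over $j$, then $k$ is selected in the game $a_{ij}=\alpha_i+\delta b'_{ij}$ for all sufficiently small $\delta>0$ and all $b'$ sufficiently close to $b$.

Logit satisfies the hypothesis, with $xc''(x)=1$. By the envelope theorem, $-\tau$ times (12) is the derivative of $\log M_j$ in the direction $b$. So (12) is the first-order form of the logarithmic index. For two players, $\tau=(\alpha_1\alpha_2)^{-1/2}$, and (12) is a positive multiple of $b_{1j}/\sqrt{\alpha_1}+b_{2j}/\sqrt{\alpha_2}$. This is the first-order form of the square-root rule.

**Proof:** The game $a^0_{ij}=\alpha_i$ is balanced. By Lemma 1(i), the score vector (6) is the projection of (12), and

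$$u\,Q_{kj}(u\mathbf 1)=1-\sum_i\frac{\alpha_iu}{1+\alpha_iu}.\tag{13}$$

By Lemma 2, it suffices to verify tameness with the constant $\tau$ and a large $B$. Condition (C3) holds for large $B$ by Lemma 1(iii), since $n\log\frac32>\log2$.

Suppose that $s=2$. Then (C1) follows from (13). The vector $X(By)$ solves $\Pi(y/x)=B^{-1}\nabla R_2(x)$. By the implicit function theorem at $B^{-1}=0$, it converges to $y/(y_1+y_2)$ as $B\to\infty$, in $C^1$ on compact subsets of the positive quadrant. Hence $B\,Q_{12}(By)\to(1-n)\,\ell(y_1,y_2)<0$ uniformly on $[\frac12,1]^2$. This gives (C2).

Suppose instead that $R_s=\sum_jc(x_j)$. Fix any positive $U$ and put $x_i=X(\alpha_iU)$. By (3), $\alpha_iU_j=x_{ij}(c'(x_{ij})+\mu_i)$ for multipliers $\mu_i$ that depend continuously on $U$. Hold the multipliers fixed. The function $x\mapsto x(c'(x)+\mu_i)/\alpha_i$ has positive derivative on the interval where it is positive. Let $\xi_i$ be its inverse there.

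The function $\psi(u)=\log u-\sum_i\log\xi_i(u)$ is defined on an open interval containing every $U_j$, and

$$u\,\psi'(u)=1-\sum_i\left(1+\frac{\xi_i\,c''(\xi_i)}{c'(\xi_i)+\mu_i}\right)^{-1}.\tag{14}$$

The hypothesis on $c$ makes (14) strictly decreasing in $u$. The left side of (5) equals $\psi(U_k)-\psi(U_j)$. So $Q_{kj}(U)$ is the average of $\psi'$ between $U_j$ and $U_k$. By continuity, it equals $\psi'(U_k)$ when $U_j=U_k$.

In (C1) we thus have $\psi'(U_k)=0$, so $U_k$ is the unique maximizer of $\psi$. At a solution, all values $\psi(U_l)$ are equal. Hence all coordinates of $U$ are equal, and (13) gives $U=\tau\mathbf 1$.

In (C2), Lemma 1(ii) gives $\xi_i\ge1/(4s)$ on $[U_j,U_k]$ for large $B$. The numerators in (14) are then uniformly bounded, while the denominators equal $\alpha_iu/\xi_i\ge\alpha_iB/2$. So (14) tends uniformly to $1-n<0$, and (C2) follows. □

Theorem 1 uses many players. Our last result shows that two players are enough to single out the logarithm on two-action menus.

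**Theorem 3.** Let $R$ be admissible, and suppose that size 2 is not logarithmic. For every $\varepsilon>0$, there are $m\ge3$ and a nonempty open set of two-player, $m$-action games with payoffs in $(1-\varepsilon,1+\varepsilon)$ in which $j+1$ is selected from $\{j,j+1\}$ for every $j$ modulo $m$.

**Proof outline:** We show that the square-root rule fails near some battle of the sexes. We then close a cycle by small steps that obey the rule.

**Proof:** An outcome is a payoff pair $y=(y_1,y_2)$. Let $W(y)=\sqrt{y_1}+\sqrt{y_2}$. Say that $y$ *beats* $y'$ if the action giving $y$ is selected in the two-action game with these outcomes and in all nearby games.

Write $x=X_1(w)$, $H=G_1-G_2$ and $r(x)=\frac{d}{dx}R_2(x,1-x)$. Equation (3) becomes $w_1/x-w_2/(1-x)=r(x)$. Differentiation gives

$$\partial_1H=\frac hx,\qquad\partial_2H=-\frac h{1-x},\qquad\frac1h=x(1-x)\left(r'(x)+\frac{w_1}{x^2}+\frac{w_2}{(1-x)^2}\right).\tag{15}$$

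Consider the balanced game with rows $(q,1)$ and $(1,q)$. It is tame at $q=1$ by the proof of Theorem 2. Conditions (C2) and (C3) persist for $q$ near 1. So does the negativity on $[0,B]$ of the derivative of $uQ_{12}(u,u)=1-uN_{12}(u,u)$. Hence the game remains tame, and its constant $\tau(q)$ is the unique zero of this function and is continuous in $q$.

Put $w=\tau(q)(q,1)$ and $x=x(q)=X_1(w)$. Then $x(1)=\frac12$, and $x(q)>\frac12$ for $q>1$. By (15) and the antisymmetry of $H$, the equation $Q_{12}(\tau,\tau)=0$ reads

$$h\left(\frac{w_1}{x}+\frac{w_2}{1-x}\right)=1.\tag{16}$$

Perturb the first outcome, $(q,1)$, in the direction $(b_{11},b_{21})$. The score difference and the derivative of $W$ are

$$D_1-D_2=h\left(\frac{b_{11}}x+\frac{b_{21}}{1-x}\right),\qquad dW=\frac12\left(\frac{b_{11}}{\sqrt q}+b_{21}\right).$$

These two linear forms are proportional exactly when $x/(1-x)=\sqrt q$.

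Suppose that they are proportional for all $q>1$ near 1. Then $w=\rho\,(x^2,(1-x)^2)$ for some $\rho=\rho(q)$. Equation (3) gives $r(x)=\rho(2x-1)$, and (16) gives $h\rho=1$. Substituting into (15), we find that

$$r'(x)=\frac{r(x)}{2x-1}\left(\frac1{x(1-x)}-2\right)$$

on an interval to the right of $\frac12$. The solutions of this linear equation are the multiples of $\frac1{1-x}-\frac1x$. By analyticity, size 2 is logarithmic, contrary to assumption.

So there are values of $q$ arbitrarily close to 1 at which some direction has $D_1>D_2$ and $dW<0$. By Lemma 2, there are outcomes $y$ and $y'=(1,q)$ in $(1-\varepsilon,1+\varepsilon)^2$ such that $y$ beats $y'$ although $W(y)<W(y')$.

Join them by the path $\sqrt{y_i(\theta)}=(1-\theta)\sqrt{y_i}+\theta\sqrt{y_i'}$, $0\le\theta\le1$, along which $W$ has positive derivative. By Theorem 2, each $y(\theta)$ beats all sufficiently close earlier points and is beaten by all sufficiently close later points.

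Consider the parameters reachable from $0$ by a finite increasing chain in which each outcome beats its predecessor. The first of these two properties shows that their supremum is reachable. The second shows that it equals $1$. Since $y$ beats $y'$, the chain closes into a cycle. Take its outcomes as the $m$ actions. The cycle persists in all nearby games, and $m\ge3$ because two outcomes cannot beat each other. □

## 4. Discussion

The results give logarithmic tracing an axiomatic basis. Among admissible regularizers, it is the only one whose selections in pure coordination games generically follow a ranking of the outcomes. For logit and probit, no index assigned separately to each payoff vector can reproduce selection, even with two players. With enough players, knowing the selected outcome on every proper submenu places no restriction on the selected outcome in the full game.

The logarithmic index still has a role beyond the logarithmic game. Under the hypotheses of Theorem 2, its linearization determines the end of the whole equilibrium component near indifference. This is compatible with Theorems 1 and 3, because that neighborhood depends on the gap between the first-order scores. When those scores are tied or almost tied, higher-order terms can decide the outcome.

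The results have several limits. Theorem 1 uses a number of players that is at least exponential in $m$ for logit and probit, and we give no explicit bound on it. The games constructed form open sets but lie near ties, so we make no claim about how often inconsistencies occur. Analyticity is used to pass from local to global information about the regularizer. We do not cover player-specific regularizers or quantal responses that do not come from a regularizer. Theorem 3 concerns two-action menus and does not bound the length of the cycle.

Three questions remain open. The first is to determine which choice functions logit can realize with a fixed number of players. The second is whether two players suffice to single out the logarithm at every menu size. The third is to bound how far the logarithmic index of the logit outcome can be from the best index on the menu.
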